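# Constant Step-Size Stochastic Variational Inference in Every Regular Exponential Family, for Bounded or Clipped Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal-gradient stochastic variational inference can be run with a constant step-size. Its guarantee, however, involves a Lipschitz constant, a variance bound and a strong-convexity constant, and these need not exist. We remove all three for every regular minimal exponential family, provided that the non-conjugate part of the log-likelihood is observed through estimates with range $B$. The method combines score-function gradients with the KL divergence with swapped arguments. In dimension $D$, with exact proximal steps and step-size $1/(5B)$, it reaches an expected stationarity gap $\epsilon$, measured in the KL geometry, after $O(DB\Delta/\epsilon^2)$ likelihood evaluations. Here $\Delta$ is the initial suboptimality, and no other property of the family enters. A variant with a rejection test uses one sample per iteration and has convex subproblems. With clipped log-weights it becomes an explicit moment update that applies to any model, up to a clipping error. For constrained families and algorithms that sample from feasible distributions, we prove a lower bound that matches up to $\log^2 D$ when $\Delta=O(B)$ and $\log D\lesssim B/\epsilon\le D$. Finally, no fixed step-size schedule in $(0,1)$ gives the usual natural-gradient update a guarantee that is uniform over families.

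## 1 Introduction

Stochastic variational methods optimize a lower bound on the marginal likelihood using noisy gradients [1, 2]. Their main practical difficulty is the step-size. Khan et al. [3] proposed to let the geometry of the approximating family determine it. Building on [4], they showed that a proximal-gradient method converges, up to a mini-batch term, with the constant step-size $\alpha_*/L$. They assume that the gradient is $L$-Lipschitz, that its estimates have bounded variance, and that the divergence is strongly convex along the iterates. These are Euclidean conditions on a particular parameterization, and they can fail even for Gaussians [7].

Later work replaces these conditions by restrictions on the family or on the model. Wu and Gardner [5] treat conjugate models. Sun et al. [6] treat non-conjugate models with mean-field Gaussians projected onto a compact set. Guilmeau et al. [7] allow general exponential families, but assume relative strong convexity and control of a Bregman variance, which they verify in Gaussian examples. Global guarantees are available for Gaussian approximations to log-concave targets [8, 9]. For a general family, the obstacle is the interaction between sampling noise and a log-partition function that is neither smooth nor strongly convex [10]. We know of no rate for non-conjugate stochastic variational inference that is uniform over exponential families.

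In this paper, we prove such a rate. Khan et al. list several divergences that their framework admits, and we show that the choice among them is decisive. Suppose the likelihood term is linearized in the natural parameters and steps are penalized by $\mathrm{KL}(q_{\rm old}\|q_{\rm new})$. Then the curvature is controlled by the range $B$ of the loss, and the noise by $B$ and the dimension $D$ of the family.

- With mini-batches, the step-size $1/(5B)$ works in every regular minimal exponential family, under arbitrary constraints (Theorem 1).
- With one sample per iteration and a rejection test, the rate is $O(B\sqrt{D/K})$ after $K$ iterations, with no mini-batch term (Theorem 2 and its corollaries).
- The sample complexity of the mini-batch method is optimal up to logarithms, for a constrained family and algorithms that sample from its feasible members (Theorem 3).
- The opposite direction of KL, which gives the usual natural-gradient update, has no uniform guarantee even with exact gradients (Theorem 4).

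Like those of [3], these results concern stationarity and not global optimality. We count likelihood evaluations, and assume that we can sample from the family and solve the proximal subproblems. Unbounded losses incur an explicit truncation error.

**Background and notation:** Let $p(\mathbf y,z)=p(z)e^{-\ell(z)}$ be a model with prior $p(z)$ and loss $\ell$. We approximate the posterior by
$$q_\lambda(z)=\exp\big(\lambda^TT(z)-A(\lambda)\big),\qquad \lambda\in\Omega=\{A<\infty\}\subseteq\mathbb R^D,$$
where densities are taken with respect to a base measure. Throughout, the family is minimal and regular, the latter meaning that $\Omega$ is open. Examples are the Gaussian, gamma, Dirichlet, Wishart and von Mises–Fisher families, and all minimal families on finite sets. The map $\mu(\lambda)=\nabla A(\lambda)=\mathbb E_\lambda T$ is then a bijection from $\Omega$ onto $\mathcal M=\operatorname{int}\operatorname{dom}A^*$, the interior of the convex support of $T$ [11]. We write $q^m$ for the member with mean $m$. The negative lower bound is
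$$-\underline{\mathcal L}(\lambda)=\mathbb E_\lambda[\ell(z)]+\mathrm{KL}(q_\lambda\|p).\tag{1}$$

## 2 Proximal-Gradient Inference with the Swapped Divergence

**Splitting the lower bound:** We minimize $F=f+h$ over a set $\mathcal S\subseteq\Omega$, and write $\Delta=F(\lambda_0)-\inf_{\mathcal S}F$. For (1), we take $f(\lambda)=\mathbb E_\lambda\ell$ and $h(\lambda)=\mathrm{KL}(q_\lambda\|p)$. Conjugate likelihood terms can be moved into $h$, so $\ell$ need only contain the non-conjugate part.

**Geometry and stationarity:** We use the divergence
$$\mathbb D(\lambda'\|\lambda):=\mathrm{KL}(q_\lambda\|q_{\lambda'})=A(\lambda')-A(\lambda)-\mu(\lambda)^T(\lambda'-\lambda),$$
and measure stationarity by the *gap*
$$G_\rho(\lambda):=F(\lambda)-\inf_{\lambda'\in\mathcal S}\big\{F(\lambda')+\rho\,\mathbb D(\lambda'\|\lambda)\big\}\ \ge 0.\tag{2}$$
Thus $G_\rho(\lambda)\le\epsilon$ says that no feasible $q'$ improves the objective by more than $\epsilon+\rho\,\mathrm{KL}(q_\lambda\|q')$. The gap does not depend on the parameterization. Proposition 1 relates it to more familiar criteria.

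**Stochastic approximation:** Our first result makes one assumption on the model.

> **B1.** For each $z$ we can draw an unbiased estimate $\hat\ell\in[0,B]$ of $\ell(z)$.

This allows subsampling of the data, and $\ell$ need not be continuous. At iteration $k$ we write $\mu_k=\mu(\lambda_k)$, draw $M_k$ independent pairs $(z_i,\hat\ell_i)$ with $z_i\sim q_{\lambda_k}$, and form the score-function gradient
$$\hat g_k=\frac1{M_k}\sum_{i=1}^{M_k}(\hat\ell_i-B)\big(T(z_i)-\mu_k\big).$$

**The algorithm:** With these choices, the update of [3] reads
$$\lambda_{k+1}\in\arg\min_{\lambda\in\mathcal S}\ \lambda^T\hat g_k+h(\lambda)+\frac1{\beta_k}\mathbb D(\lambda\|\lambda_k).\tag{3}$$

**Convergence:** The following theorem allows non-convex $h$ and $\mathcal S$, so it covers curved families as well. All proofs are in the appendix.

**Theorem 1. (Convergence in every family)** *Assume B1. Let $h:\mathcal S\to\mathbb R$ be bounded below, and suppose that the minima in (3) are attained. Let $0<\beta_k\le1/(5B)$ and $\rho_k=B+1/\beta_k$. Then*
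$$\sum_{k=0}^{K-1}\mathbb E\,G_{\rho_k}(\lambda_k)\ \le\ \Delta+1.4\,BD\sum_{k=0}^{K-1}\frac1{M_k}.$$
*The same holds if $\mathbb D$ is replaced in (2) and (3) by a larger divergence, such as the symmetric KL divergence.*

The minima are attained whenever $h$ is lower semicontinuous and $\mathcal S$ is closed in $\Omega$. From here on, $R$ is uniform on $\{0,\dots,K-1\}$ and independent of the run.

**Corollary 1. (Constant step-size)** *In Theorem 1, let $\beta_k=1/(5B)$ and $M_k=M$. Then*
$$\mathbb E\,G_{6B}(\lambda_R)\le\frac\Delta K+\frac{1.4\,BD}{M}.$$
*For $\epsilon\le\min(B,\Delta)$, an expected gap of $\epsilon$ therefore costs $O(DB\Delta/\epsilon^2)$ evaluations.*

This has the form of Corollary 1 in [3], with the constants $L$, $\sigma^2$ and $\alpha_*$ gone.

**Unbounded losses:** If $\ell\ge0$ can be evaluated exactly, we may run the method on $\min(\ell,B)$. The gap for the original objective at $\lambda$ is then larger by at most $\mathbb E_\lambda(\ell-B)_+$.

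For example, take the Gaussian family, a whitened prior $\mathcal N(0,I)$, and a $\Gamma$-Lipschitz loss, as in logistic Gaussian process classification. Let $\mathcal S=\{\mathrm{KL}(q_\lambda\|p)\le H\}$ with $H=\mathbb E_p\ell$. This set contains every Gaussian whose lower bound is at least that of the prior. Put $\sigma=\Gamma(1+\sqrt{2H})$. For $t\ge1$, the choice $B=H+\sigma(1+t)$ makes the extra error at most $\sigma e^{-t^2/2}$.

**One sample per iteration:** Corollary 1 needs large mini-batches, and (3) may be non-convex. Our second method avoids both problems. Let $\mathcal S=\Omega$ and assume the following.

> **B2.** The function $f$ is bounded below. For each $\lambda$ there is a function $c_\lambda(z)$ with $f(\lambda')\ge f(\lambda)+\mathbb E_{\lambda'}c_\lambda-\mathbb E_\lambda c_\lambda$ for all $\lambda'$, and we can draw an unbiased estimate $\hat c\in[-B,B]$ of $c_\lambda(z)$.
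>
> **B3.** The function $h$ is finite and non-negative, and $h+\rho_0A$ is convex for some $\rho_0\ge0$.

Assumption B1 implies B2 with $c_\lambda=\ell$. Each iteration has three steps.

1. Draw $z\sim q_{\lambda_k}$ and $\hat c$, and set $m=\mu_k-\beta\hat c\,(T(z)-\mu_k)$.
2. If $m\notin\mathcal M$ or $\mathrm{KL}(q^m\|q_{\lambda_k})>\beta B$, reset $m=\mu_k$.
3. Set $\lambda_{k+1}=\arg\min_\lambda\ \beta h(\lambda)+\mathrm{KL}(q^m\|q_\lambda)$.

This is update (3) with a one-sample gradient that is discarded when it is too large. Step 3 does not involve the likelihood, and it is a convex problem when $\beta\rho_0\le1$.

**Theorem 2. (Convergence with one sample)** *Assume B2 and B3. Let $0<\beta\le1/(4B)$, $\beta\rho_0\le1/2$ and $\rho=4B+\rho_0$. Then*
$$\mathbb E\,G_\rho(\lambda_R)\le\frac{\Delta}{\rho\beta K}+\frac{h(\lambda_0)}K+4\beta B^2D.$$

The noise term now vanishes with the step-size. The KL term of (1) need not satisfy B3, but on its sublevel sets it is exponentially close to a function that does. For $L\ge1$ and $u=\log(q_\lambda/p)$, define
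$$\tilde h(\lambda)=\inf_{t\ge0}\big\{e^{-t}\,\mathbb E_\lambda(u+L-t)_++\rho_0t\big\}-L.\tag{4}$$

**Corollary 2. (The exact lower bound)** *Assume B1 and $p=q_{\lambda_0}$. Let $\rho_0=200B+L+1$, $\rho=4B+\rho_0$ and $K\ge\max(D,4\rho/B)$. Run the one-sample method with $\tilde h$ in place of $h$ and $\beta=(\rho BDK)^{-1/2}$. With probability at least $0.9$, the gap of $-\underline{\mathcal L}$ satisfies*
$$G_\rho(\lambda_R)\le8B\sqrt{D/K}+e^{-L}.$$

We can also put the whole objective into $f$ and set $h=0$. Step 3 then reduces to $\mu_{k+1}=m$. Write $w_\lambda(z)=\log q_\lambda(z)-\log p(\mathbf y,z)$, and fix a baseline $b\in\mathbb R$.

**Corollary 3. (Arbitrary models)** *Let $0<p(\mathbf y)<\infty$ and $K\ge2$. Run the one-sample method with $h=0$, $\beta=1/(B\sqrt{8DK})$, and $\hat c$ equal to $w_{\lambda_k}(z)-b$ clipped to $[-B,B]$. The gap of $-\underline{\mathcal L}$ satisfies*
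$$\mathbb E\,G_{4B}(\lambda_R)\le B\sqrt{8D/K}+e^{b-B}p(\mathbf y)+\mathbb E\big[\mathbb E_{\lambda_R}(w_{\lambda_R}-b-B)_+\big].$$

The last two terms are the cost of clipping. The final one is small only if the log-weights have a light upper tail along the run. For the clipped objective (7), both terms are absent and no tail condition is needed.

**What the gap certifies:** For Gaussians, the gap controls the natural gradient. In discrete families it can be small merely because $q$ is nearly degenerate, a known weakness of Bregman stationarity measures [12]. For mean-field families a small log-barrier in $h$, which both theorems allow, removes this problem.

**Proposition 1. (Consequences of a small gap)** *Let $\mathcal S=\Omega$ and $G=G_\rho(\lambda)$.*

*(a) Assume B1, let $F=-\underline{\mathcal L}$, and let the prior belong to the family. Suppose that $|\mathbb E s^3|\le\kappa(\mathbb Es^2)^{3/2}$ for every member of the family and every centered linear function $s$ of $T$. Gaussians satisfy this with $\kappa=2\sqrt2$. Then*
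$$\big(\nabla F^T[\nabla^2A]^{-1}\nabla F\big)^{1/2}\le2\sqrt{\big(\rho+2+(1+\kappa)B\big)G}+8\kappa G.$$

*(b) Let $q=\prod_iq_i$ have categorical factors with at most $C$ values each. Let $F=F_0-\delta\sum_{i,a}\log q_i(a)$, where $0<\delta\le\rho/2$ and $F_0$ is convex in each factor, as $-\underline{\mathcal L}$ is. Then no replacement of a single factor decreases $F_0$ by more than $\rho G/\delta+(2C+1)\delta$.*

**Optimality:** A *sampling algorithm* knows the family, $\mathcal S$ and $h$. It repeatedly chooses $\lambda\in\mathcal S$ and receives $z\sim q_\lambda$ together with $\ell(z)$. It finally outputs $\hat\lambda\in\mathcal S$. It may be adaptive and randomized, reuse samples, and use unlimited computation.

**Theorem 3. (Lower bound)** *There are absolute constants $c,C>0$ with the following property. If $D\ge C$ and $C\log D\le B/\epsilon\le D$, there are a $D$-dimensional family and a finite set $\mathcal S$ such that every sampling algorithm using at most*
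$$c\,\frac{DB^2}{\epsilon^2\log^2D}$$
*samples has $G_{6B}(\hat\lambda)\ge\epsilon$ with probability at least $1/2$, for some loss with values in $[0,B]$. This holds for $h=0$. If $\epsilon\ge D$, it also holds for $F=-\underline{\mathcal L}$ with a uniform prior.*

These instances have $\Delta\le2B$, so Corollary 1 matches the lower bound up to $\log^2D$. In particular, variance reduction cannot improve the power of $\epsilon$ uniformly over families. We do not prove a lower bound for $\mathcal S=\Omega$, or for algorithms that can query arbitrary points.

**The direction of the divergence:** Linearizing in the mean parameters and penalizing by $\mathrm{KL}(q_{\rm new}\|q_{\rm old})$ gives the usual update
$$\lambda_{k+1}=\lambda_k-\beta_k[\nabla^2A(\lambda_k)]^{-1}\nabla F(\lambda_k).\tag{5}$$
The two directions agree for infinitesimal steps, but not uniformly over families.

**Theorem 4. (No universal natural-gradient step-size)** *Fix $B,\rho,C>0$ and $\beta_0,\dots,\beta_{K-1}\in(0,1)$. There are a one-dimensional family on three points, a prior $q_{\lambda_0}$ and a loss in $[0,B]$ such that, for $F=-\underline{\mathcal L}$, the exact iterates (5) satisfy $F(\lambda_k)\ge C$ and $G_\rho(\lambda_k)\ge C$ for all $1\le k\le K$, although $F(\lambda_0)\le B$.*

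**Relation to existing methods:** The moment update in step 1 is that of information-geometric optimization [13]. Akimoto and Ollivier [14] proved that it improves the objective when expectations are exact. Kunstner et al. [15] used the same geometry to obtain parameterization-free rates for deterministic EM. The closest variational method is that of Guilmeau, Chouzenoux and Elvira [16], who apply this geometry to Rényi objectives. For their sampling-based algorithm they prove that gradients tend to zero, and they give rates for the inclusive KL divergence. Our contribution is to control the sampling noise uniformly over families for the variational lower bound, together with Theorems 3 and 4.

The proofs also use several known ideas. Lemma 1(a) is an instance of relative smoothness [17]. Lemma 2 combines the method of mixtures [18] with a shrinkage argument from universal portfolios [19]. Lemma 3 uses a robust scatter matrix [20]. The envelope argument for Theorem 2 follows [21, 22].

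## References

[1] M. Hoffman, D. Blei, C. Wang, and J. Paisley. Stochastic variational inference. *JMLR*, 2013.

[2] R. Ranganath, S. Gerrish, and D. Blei. Black box variational inference. In *AISTATS*, 2014.

[3] M. E. Khan, R. Babanezhad, W. Lin, M. Schmidt, and M. Sugiyama. Convergence of proximal-gradient stochastic variational inference under non-decreasing step-size sequence. 2015.

[4] S. Ghadimi, G. Lan, and H. Zhang. Mini-batch stochastic approximation methods for nonconvex stochastic composite optimization. *Mathematical Programming*, 2016.

[5] K. Wu and J. Gardner. Understanding stochastic natural gradient variational inference. In *ICML*, 2024.

[6] F. Sun, I. Fatkhullin, and N. He. Natural gradient VI: Guarantees for non-conjugate models. In *NeurIPS*, 2025.

[7] T. Guilmeau, H. Hendrikx, and F. Forbes. Convergence of projected stochastic natural gradient variational inference for various step size and sample or batch size schedules. In *AISTATS*, 2026.

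[8] J. Domke, G. Garrigos, and R. Gower. Provable convergence guarantees for black-box variational inference. In *NeurIPS*, 2023.

[9] Affine invariant convergence of Fisher–Rao gradient flows and their discretizations for Gaussian variational inference. *arXiv:2612.16109*, 2026.

[10] R. Le Priol, F. Kunstner, D. Scieur, and S. Lacoste-Julien. Convergence rates for the MAP of an exponential family and stochastic mirror descent – an open problem. *arXiv:2111.06826*, 2021.

[11] L. Brown. *Fundamentals of Statistical Exponential Families*. IMS, 1986.

[12] H. Chen, J. Li, and A. M.-C. So. Spurious stationarity and hardness results for mirror descent. Preprint, 2024.

[13] Y. Ollivier, L. Arnold, A. Auger, and N. Hansen. Information-geometric optimization algorithms: A unifying picture via invariance principles. *JMLR*, 2017.

[14] Y. Akimoto and Y. Ollivier. Objective improvement in information-geometric optimization. In *FOGA*, 2013.

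[15] F. Kunstner, R. Kumar, and M. Schmidt. Homeomorphic-invariance of EM: Non-asymptotic convergence in KL divergence for exponential families via mirror descent. In *AISTATS*, 2021.

[16] T. Guilmeau, E. Chouzenoux, and V. Elvira. Regularized Rényi divergence minimization through Bregman proximal gradient algorithms. *arXiv:2211.04776*, 2022.

[17] H. Lu, R. Freund, and Y. Nesterov. Relatively smooth convex optimization by first-order methods, and applications. *SIAM Journal on Optimization*, 2018.

[18] S. R. Chowdhury, P. Saux, O.-A. Maillard, and A. Gopalan. Bregman deviations of generic exponential families. In *COLT*, 2023.

[19] A. Blum and A. Kalai. Universal portfolios with and without transaction costs. *Machine Learning*, 1999.

[20] R. Maronna. Robust M-estimators of multivariate location and scatter. *Annals of Statistics*, 1976.

[21] D. Davis, D. Drusvyatskiy, and K. MacPhee. Stochastic model-based minimization under high-order growth. Preprint, 2018.

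[22] S. Zhang and N. He. On the convergence rate of stochastic mirror descent for nonsmooth nonconvex optimization. Preprint, 2018.

[23] Y. Nesterov. *Introductory Lectures on Convex Optimization*, Section 4.1. Kluwer, 2004.

## A Proof of Theorem 1

Fix $\lambda\in\Omega$, let $z\sim q_\lambda$, and put $X=T(z)-\mu(\lambda)$ and $\Lambda(\theta)=\log\mathbb Ee^{\theta^TX}$. Then $\Lambda(\theta)=\mathbb D(\lambda+\theta\|\lambda)$ if $\lambda+\theta\in\Omega$, and $\Lambda(\theta)=\infty$ otherwise. The function $\Lambda$ is closed, convex, finite near $0$, and has $0$ as its only minimizer. It therefore grows at least linearly.

**Lemma 1.** *Let $\lambda'=\lambda+\theta\in\Omega$, $s=\theta^TX$ and $\Lambda=\Lambda(\theta)$.*

*(a) If $c(z)$ takes values in an interval of length $W$, then $|\mathbb E_{\lambda'}c-\mathbb Ec-\mathbb E[cs]|\le W\Lambda$.*

*(b) If $w\in[0,1]$ is jointly distributed with $z$, then $\log\mathbb E\exp(ws-\mathbb E[ws])\le2\Lambda$.*

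*(c) For every event $E$, we have $\mathbb E[|s|1_E]\le2\Lambda+P(E)$.*

*Proof.* Let $v=s-\Lambda=\log(q_{\lambda'}/q_\lambda)$ and $r=e^v-1-v$. Then $r\ge0$ and $\mathbb Er=\Lambda$.

(a) Shift $c$ into $[0,W]$. The expression equals $\mathbb E[cr]-\Lambda\mathbb Ec$, and both terms lie in $[0,W\Lambda]$.

(b) By convexity, $e^{wv}\le1+w(e^v-1)\le1+wv+r$. Hence $\log\mathbb Ee^{wv}\le\mathbb E[wv]+\Lambda$. Moreover, $ws-\mathbb E[ws]\le wv-\mathbb E[wv]+\Lambda$.

(c) We have $|v|\le e^v-v=r+1$, so $|s|\le r+1+\Lambda$. ∎

**Lemma 2.** *Let $\Psi:\mathbb R^D\to[0,\infty]$ be closed, convex, finite near $0$, and of at least linear growth. Let $Y$ have mean zero and satisfy $\mathbb Ee^{\theta^TY}\le e^{\Psi(\theta)}$ for all $\theta$. Then*
$$\mathbb E\sup_\theta\{\theta^TY-2\Psi(\theta)\}\le2D\log2.$$

*Proof.* Let $Z=\int e^{-\Psi}$, and let $\bar\zeta$ be the mean of the density $e^{-\Psi}/Z$. Define $I=Z^{-1}\int e^{u^TY-2\Psi(u)}du$, so that $\mathbb EI\le1$. Fix $\theta$ and substitute $u=(\theta+\zeta)/2$. Convexity of $\Psi$, followed by Jensen's inequality, gives
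$$I\ge2^{-D}e^{\theta^TY/2-\Psi(\theta)}\int e^{\zeta^TY/2}\,\frac{e^{-\Psi(\zeta)}}Z\,d\zeta\ge2^{-D}e^{\theta^TY/2-\Psi(\theta)+\bar\zeta^TY/2}.$$
Since $\log I\le I-1$, the supremum is at most $2D\log2+2(I-1)-\bar\zeta^TY$. Take expectations. ∎

*Proof of Theorem 1.* Condition on $\lambda_k=\lambda$ and drop the index $k$. Let $g=\mathbb E[\ell X]=\mathbb E\hat g$ and $w_i=1-\hat\ell_i/B$. Then $g-\hat g=(B/M)Y$, where $Y=\sum_i(w_iX_i-\mathbb E[w_iX_i])$. By Lemma 1(b), Lemma 2 applies with $\Psi=2M\Lambda$. Thus
$$\mathcal E:=\sup_\theta\{(g-\hat g)^T\theta-4B\Lambda(\theta)\}\quad\text{satisfies}\quad\mathbb E\mathcal E\le1.4\,BD/M.$$

Write $\lambda_{k+1}=\lambda+\theta^+$ and fix $\lambda+\theta\in\mathcal S$. We use Lemma 1(a), then $1/\beta\ge5B$, and then the optimality of $\theta^+$:
$$\begin{aligned}F(\lambda+\theta^+)&\le f(\lambda)+g^T\theta^++B\Lambda(\theta^+)+h(\lambda+\theta^+)\\&\le f(\lambda)+\hat g^T\theta^++\Lambda(\theta^+)/\beta+h(\lambda+\theta^+)+\mathcal E\\&\le f(\lambda)+\hat g^T\theta+\Lambda(\theta)/\beta+h(\lambda+\theta)+\mathcal E.\end{aligned}$$
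Taking expectations and using Lemma 1(a) again gives
$$\mathbb EF(\lambda_{k+1})\le F(\lambda+\theta)+(B+1/\beta)\Lambda(\theta)+1.4\,BD/M.$$
The infimum of the right side over $\theta$ is $F(\lambda)-G_\rho(\lambda)+1.4\,BD/M$. Summing over $k$ proves the bound. A larger divergence may replace $\Lambda$ from the second line of the chain onward. ∎

*Attainment.* Almost surely, $m=\mu_k-\beta_k\hat g_k$ is a convex combination of points in the closure of $\mathcal M$, with weight at least $4/5$ on $\mu_k$. Hence $m\in\mathcal M$, and $A(\lambda)-\lambda^Tm$ has compact sublevel sets in $\Omega$. Problem (3) minimizes this function plus $\beta_kh$.

*The Gaussian example.* Since $x^2-1-2\log x\ge(x-1)^2$, every feasible $\mathcal N(m,\Sigma)$ has $\|m\|^2+\|\Sigma^{1/2}-I\|_F^2\le2H$. Thus $\mathbb E_\lambda\ell\le H+\Gamma\sqrt{2H}\le H+\sigma$, and $\ell$ is a $\sigma$-Lipschitz function of a standard normal vector. Gaussian concentration gives $\mathbb E_\lambda(\ell-B)_+\le\sigma\int_t^\infty e^{-x^2/2}dx\le\sigma e^{-t^2/2}$.

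## B Proof of Theorem 2 and Its Corollaries

We keep the notation $X$ and $\Lambda$. The convex conjugate of $\Lambda$ satisfies $\Lambda^*(m-\mu(\lambda))=\mathrm{KL}(q^m\|q_\lambda)$ for $m\in\mathcal M$. The next lemma bounds both the size of accepted steps and the probability of rejection.

**Lemma 3.** *Let $0<\gamma\le1/4$, and let $t\in[-\gamma,\gamma]$ be jointly distributed with $X$. Let $E$ be the event that $tX\in\operatorname{int}\operatorname{dom}\Lambda^*$ and $\Lambda^*(tX)\le\gamma$. Then*
$$\mathbb E[\Lambda^*(tX)1_E]+\gamma P(E^c)\le4\gamma^2D.$$

*Proof.* Put $\tau=1/(2\sqrt\gamma)\ge1$. Let $\psi(x)=x^2/2$ for $x\le\tau$, and $\psi(x)=\tau x-\tau^2/2$ otherwise. By minimality, $U\mapsto\mathbb E\|UX\|$ is a norm on $D\times D$ matrices. Therefore $\mathbb E\psi(\|UX\|)-\log|\det U|$ attains its minimum at an invertible $U$.

The lemma is invariant under invertible linear maps of $X$, so we may assume $U=I$. With $\omega=\min(1,\tau/\|X\|)$, the first-order condition is
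$$\mathbb E[\omega XX^T]=I,\qquad\text{and hence}\qquad\mathbb E[\omega\|X\|^2]=D.$$
Differentiation under the expectation is justified by $\mathbb E\|X\|<\infty$.

If $\|\theta\|\le1/\tau$, then $s=\theta^TX$ satisfies $|s|\le1/\omega$. Consequently $e^s-1-s\ge s^2/(2+|s|)\ge\omega s^2/3$, and
$$\Lambda(\theta)\ge\log(1+\|\theta\|^2/3)\ge\|\theta\|^2/4.$$
By convexity, $\Lambda(\theta)\ge\|\theta\|/(4\tau)$ for $\|\theta\|\ge1/\tau$. It follows that $\Lambda^*(y)\le\|y\|^2$ whenever $\|y\|\le1/(4\tau)=\gamma\tau$.

If $\|X\|<\tau$, the event $E$ therefore holds, and $\Lambda^*(tX)\le\gamma^2\omega\|X\|^2\le\gamma/4$. If $\|X\|\ge\tau$, the integrand in the lemma is at most $\gamma=4\gamma^2\tau^2\le4\gamma^2\omega\|X\|^2$. Take expectations. ∎

*Proof of Theorem 2.* Condition on $\lambda_k=\lambda$, and write $\lambda^+=\lambda_{k+1}$. Let $\gamma=\beta B$, let $E$ be the acceptance event, and put $\hat g=\hat cX1_E$. Fix $\lambda'=\lambda+\theta\in\Omega$. Lemma 1(a), Lemma 1(c) and B2 give
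$$\mathbb E\,\theta^T\hat g=\mathbb E[c_\lambda s]-\mathbb E[\hat cs1_{E^c}]\le f(\lambda')-f(\lambda)+4B\Lambda(\theta)+BP(E^c).$$

The point $\lambda^+$ minimizes
$$J(x)=\beta\hat g^T(x-\lambda)+\beta h(x)+\mathbb D(x\|\lambda),$$
and it exists by the attainment argument in Appendix A. Put $a=1-\beta\rho_0\in[1/2,1]$. Since $J-aA$ is convex,
$$J(\lambda')\ge J(\lambda^+)+a\,\mathbb D(\lambda'\|\lambda^+).$$
Also $J(\lambda^+)\ge\beta h(\lambda^+)-\Lambda^*(-\beta\hat g)$. Combining these three inequalities with Lemma 3 yields
$$a\,\mathbb E\,\mathbb D(\lambda'\|\lambda^+)\le a\Lambda(\theta)+\beta\big[F(\lambda')+\rho\Lambda(\theta)-F(\lambda)+h(\lambda)-\mathbb Eh(\lambda^+)\big]+4\gamma^2D.$$

Let $V=F-G_\rho$, so that $V(\lambda^+)\le F(\lambda')+\rho\,\mathbb D(\lambda'\|\lambda^+)$. Insert the last display and take the infimum over $\lambda'$:
$$\mathbb EV(\lambda^+)\le V(\lambda)+\frac{\rho\beta}a\big[-G_\rho(\lambda)+h(\lambda)-\mathbb Eh(\lambda^+)+4\beta B^2D\big].$$
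Summing and using $h\ge0$, we obtain for every $k$
$$\frac a{\rho\beta}\big[\mathbb EV(\lambda_k)-V(\lambda_0)\big]+\sum_{j<k}\mathbb EG_\rho(\lambda_j)\le h(\lambda_0)+4\beta B^2Dk.\tag{6}$$
The theorem follows from $\inf F\le V\le F$. ∎

*Proof of Corollary 2.* Let $h=\mathrm{KL}(q_\lambda\|p)$, and substitute $\tau=A(\lambda)+t$ in (4). This gives
$$\tilde h(\lambda)+\rho_0A(\lambda)+L=\inf_{\tau\ge A(\lambda)}\big\{\mathbb E_p\,\phi(\lambda^TT-\tau-\log p)+\rho_0\tau\big\},\qquad\phi(x)=e^x(x+L)_+.$$
The function $\phi$ is convex, so this is a partial minimization of a jointly convex problem. Hence $\tilde h+\rho_0A$ is convex. We next show that
$$\min(h,200B)\le\tilde h\le h+e^{-L}.$$
For the upper bound, take $t=0$ and use $\mathbb E_\lambda(-u-L)_+=\mathbb E_p[e^u(-u-L)_+]\le e^{-L}$. For the lower bound, let $x=\min(h+L,\rho_0-1)$. The expression in braces in (4) is at least
$$e^{-t}(x-t)+\rho_0t\ge x+t(\rho_0-x-1)\ge x.$$
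Thus $\tilde h$ satisfies B3. Taking $t=0$ also shows that $\tilde h(\lambda_0)=0$.

Apply Theorem 2 to $\tilde F=f+\tilde h$, for which $\Delta\le B$ and $\beta\rho\le1/2$. Its gap satisfies
$$\mathbb E\tilde G_\rho(\lambda_R)\le5B\sqrt{BD/(\rho K)}\le0.4B\sqrt{D/K}.$$
By (6), $\mathbb E\tilde V(\lambda_k)\le B+8\rho\beta^2B^2DK=9B$. Therefore $\mathbb E\tilde F(\lambda_R)\le10B$.

By Markov's inequality, with probability at least $0.9$ we have both $\tilde F(\lambda_R)<200B$ and $\tilde G_\rho(\lambda_R)\le8B\sqrt{D/K}$. The first event implies $h(\lambda_R)\le\tilde h(\lambda_R)$. Together with $\tilde h\le h+e^{-L}$, this gives $G_\rho(\lambda_R)\le\tilde G_\rho(\lambda_R)+e^{-L}$. ∎

*Proof of Corollary 3.* Put $\pi(z)=e^bp(\mathbf y,z)$, let $\operatorname{clip}$ denote projection onto $[-B,B]$, and define
$$f(\lambda)=\int\!\!\int_0^{q_\lambda(z)}\operatorname{clip}\Big(\log\frac t{\pi(z)}\Big)\,dt\,dz.\tag{7}$$
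The integrand is non-decreasing in $t$, so B2 holds with $c_\lambda=\operatorname{clip}(w_\lambda-b)$. Also $|f|\le B$, so $\Delta\le2B$. Theorem 2 bounds the expected gap of $f$ by $B\sqrt{8D/K}$.

Now integrate the inequalities $x-(x-B)_+\le\operatorname{clip}(x)\le x+(-B-x)_+$. Since $\int_0^q\log(t/\pi)dt=q\log(q/\pi)-q$ and $\int_0^\infty(-B-\log(t/\pi))_+dt=\pi e^{-B}$, we obtain
$$f(\lambda)-e^{b-B}p(\mathbf y)\le-\underline{\mathcal L}(\lambda)-b-1\le f(\lambda)+\mathbb E_\lambda(w_\lambda-b-B)_+.$$
Use the upper bound at $\lambda_R$ and the lower bound at each competitor $\lambda'$ in (2). If $\underline{\mathcal L}(\lambda_R)=-\infty$, the last term is infinite and there is nothing to prove. ∎

## C Proof of Proposition 1

(a) Let $\|\cdot\|$ be the norm defined by $\nabla^2A(\lambda)$, and let $N$ be the dual norm of $\nabla F(\lambda)$. The hypothesis says that $A$ is self-concordant with parameter $\kappa$. We use two standard consequences [23]. First, at each point, $|\nabla^3A[x,y,y]|$ is at most $\kappa$ times the product of the three local norms. Second, if $\kappa\|\theta\|\le1/2$, then $\lambda+\theta\in\Omega$ and $\nabla^2A\preceq\frac{16}9\nabla^2A(\lambda)$ on the segment from $\lambda$ to $\lambda+\theta$.

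Let $p=q_{\lambda_p}$, so that $\nabla h(\lambda)=\nabla^2A(\lambda)(\lambda-\lambda_p)$. The dual norm of $\nabla f=\mathbb E[\ell X]$ is at most the standard deviation of $\ell$, which is at most $B/2$. Hence $\|\lambda-\lambda_p\|\le N+B/2$. Along the segment,
$$\nabla^2h[\theta,\theta]\le\tfrac{16}9\|\theta\|^2\Big(1+\tfrac43\kappa\big(N+B/2+\|\theta\|\big)\Big)\le2\big(2+\kappa(2N+B)\big)\|\theta\|^2.$$
Also $\Lambda(\theta)\le\|\theta\|^2$. With $Q_0=\rho+2+(1+\kappa)B$ and $Q=Q_0+2\kappa N$, Lemma 1(a) now gives
$$F(\lambda+\theta)+\rho\Lambda(\theta)\le F(\lambda)+\nabla F^T\theta+Q\|\theta\|^2.$$
The choice $\theta=-[\nabla^2A]^{-1}\nabla F/(2Q)$ has $\kappa\|\theta\|\le1/4$, and it shows that $G\ge N^2/(4Q)$. Thus $N^2\le4Q_0G+8\kappa GN$, which implies the claim.

For Gaussians, $s=\sum_i[a_i(\xi_i^2-1)+b_i\xi_i]$ with independent standard normal $\xi_i$. Its variance is $\sum_i(2a_i^2+b_i^2)$ and its third moment is $\sum_i(8a_i^3+6a_ib_i^2)$. The value of $\kappa$ follows from $|8a^3+6ab^2|\le2\sqrt2(2a^2+b^2)^{3/2}$.

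(b) Suppose that replacing $q_i$ by $q_i'$ decreases $F_0$ by $\Gamma$. Put $t=\delta/\rho$ and use the competitor with factor $(1-t)q_i+tq_i'$. Write this factor as $q_i(a)(1+x_a)$. Since $\sum_aq_i(a)x_a=0$, convexity gives
$$G\ge t\Gamma-\sum_a\Big[\rho q_i(a)\big(x_a-\log(1+x_a)\big)-\delta\log(1+x_a)\Big].$$
If $x_a>0$, then $q_i(a)x_a\le t$ and $x_a-\log(1+x_a)\le x_a\log(1+x_a)$, so the summand is non-positive. Otherwise $-t\le x_a\le0$, and the summand is at most $\rho q_i(a)t^2+2\delta t$. Hence $G\ge t\Gamma-(2C+1)\delta t$. ∎

## D Proof of Theorem 3

We hide $n$ codewords in the loss. The gap will be large unless all of them have been identified, and only a fraction $O(1/n)$ of the samples will reveal a coordinate of a codeword. Constants in $O(\cdot)$ are absolute, and $D$ is sufficiently large.

**Parameters:** Let $k=\lceil C_0\log D\rceil$, where the constant $C_0$ is chosen below. Set
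$$n=\lfloor B/(1000k\epsilon)\rfloor,\qquad d=D-3n-2,\qquad m=1/(20n).$$
For large $C$ we have $1\le n\le D/2\le d$. Hoeffding's inequality and greedy selection give a code $\mathcal C\subseteq\{\pm1\}^d$ with $|\mathcal C|\ge e^{d/32}$ and pairwise inner products at most $d/4$. Number its words by $\#\sigma\in\{1,\dots,|\mathcal C|\}$.

**The family:** The sample space is the union of the following groups:

- one *rest* point and one *toll* point;
- for each slot $j\le n$, a *guide* group $\{(j,i,s):i\le d,\ s=\pm1\}$;
- for each slot $j\le n$, a *guess* group $\{(j,\sigma):\sigma\in\mathcal C\}$.

The base measure is counting measure. The sufficient statistics, each zero where it is not specified, are:

- the indicators of the $2n+1$ groups other than the rest point;
- the vector $s\,e_i\in\mathbb R^d$ on guide points;
- for each $j$, the number $\#\sigma$ on guess group $j$;
- the number $(\#\sigma)^2$ on all guess groups.

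This family is minimal and has dimension $D$. The indicators let us prescribe any positive group masses without changing the laws within groups.

**The feasible set:** A point of $\mathcal S$ is specified by words $\sigma_1,\dots,\sigma_n\in\mathcal C$, an active slot $j$, and a stage $l\in\{0,\dots,k\}$. Write $t=l/k$, and define
$$\alpha_l=(1-t)^2+d^{-2},\qquad r_0=e^{-3d},\qquad r_1=d^{-2},\qquad r_l=2t^2\quad(l\ge2).$$
The guide and guess groups of slot $j$ have masses $m\alpha_l$ and $mr_l$. Those of the other slots have masses $m\alpha_k$ and $mr_k$. The toll point has mass $m(1+t(1-t)^2/4)$. The rest point has the remaining mass, which is at least $1/2$. The total guide mass is at most $2m$.

Within every guide group, the pair $(i,s)$ has probability $(1+ts\sigma_{j,i}/2)/(2d)$. Within guess group $j'$, the word $\sigma$ has probability proportional to $\exp(-d(\#\sigma-\#\sigma_{j'})^2)$. These distributions belong to the family.

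**The loss:** Draw $\sigma_1^*,\dots,\sigma_n^*$ independently and uniformly from $\mathcal C$. Let $\ell$ be $B/2$ at the rest point and $B$ at the toll point, and let
$$\ell(j,i,s)=\tfrac B2(1-s\sigma^*_{j,i}),\qquad\ell(j,\sigma)=B\,1\{\sigma\ne\sigma^*_j\}.$$
Call slot $j$ *right* if $\sigma_j=\sigma_j^*$, and *wrong* otherwise. Put $\chi_j=-1$ for right slots and $\chi_j=1$ for wrong ones. Summing over the groups gives
$$\frac{f-B/2}{mB/2}=1+2\sum_{j'\ne j}\chi_{j'}+\chi_j\big[a\,t(1-t)^2+r_l\big]+O(1/d),\qquad\chi_ja=\frac14-\frac{\sigma_j^T\sigma_j^*}{2d}.\tag{8}$$
Here $a=1/4$ if the active slot is right, and $a\in[1/8,3/4]$ if it is wrong.

**A wrong slot forces a large gap:** Suppose that some slot is wrong. One of the following moves applies.

1. If the active slot is wrong and $l\ge1$, decrease $l$ by one.
2. If it is wrong and $l=0$, replace $\sigma_j$ by $\sigma_j^*$ and set $l=1$.
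3. If it is right and $l<k$, increase $l$ by one.
4. If it is right and $l=k$, make a wrong slot active at stage $k-1$.

The function $at(1-t)^2+2t^2$ has values $0$ and $2$ at $t=0$ and $t=1$, and its derivative is at least $a\ge1/8$. Also $r_l=2t^2+O(k^{-2})$. By (8), each move decreases $f$ by at least $mB/(20k)$.

We bound $\mathrm{KL}(q_{\rm old}\|q_{\rm new})$ by the chain rule. A group whose mass changes from $x$ to $x'$ contributes
$$x\log(x/x')-x+x'\le\min\big\{(x-x')^2/x',\ \ x\log_+(x/x')+x'\big\}.$$
The first bound gives $O(m/k^2)$ unless the new mass is $m\alpha_k$, $mr_1$ or $mr_0$. In the first two of these cases, the second bound gives $O(m\log d/k^2)$. In the third, the old mass is $md^{-2}$, and the second bound gives $O(m/d)$. At most four masses change.

The within-group divergences are weighted by the old masses.

- Any two guide laws are within a factor $3$ of each other. Guide groups of mass $md^{-2}$ therefore contribute $O(m/d)$ in total.
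- If $l<k$, the vector $t\sigma_j$ changes by $1/k$ in each coordinate. The active guide group then contributes $O(m/k^2)$.
- A guess law changes only in move 2, where it contributes at most $me^{-3d}(d\,4^d+1)$.

The total is $O(m\log d/k^2+m/d)$. For large $C_0$ and $D$, multiplying it by $6B$ gives at most $mB/(100k)$. With $h=0$, we conclude that
$$G_{6B}\ge\frac{mB}{25k}=\frac B{500nk}\ge2\epsilon.$$
The sample space has at most $e^D$ points. For a uniform prior, $h=\mathrm{KL}(q\|p)$ therefore lies in $[0,D]$, and the gap is still at least $\epsilon$ when $\epsilon\ge D$.

**Identifying all words takes many samples:** Consider an algorithm that uses $N\le n^2d/20$ samples. The expected number of guide samples is at most $2mN\le nd/200$. With probability at least $3/4$, there are at most $nd/50$ of them.

Fix the algorithm's random seed and the uniform variables that generate its samples. These are independent of $\sigma^*$. Each guide sample returns one of two values. The run is determined by these bits and, for each $j$, the first time (if any) at which guess group $j$ returns loss $0$. Indeed, all earlier answers from that group equal $B$, and afterwards $\sigma_j^*$ is known.

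Runs with at most $nd/50$ guide samples thus have at most $2^{nd/50}(N+1)^n$ possible outputs. Each output determines its words $\sigma_1,\dots,\sigma_n$, so it has all slots right for only one value of $\sigma^*$. The probability that all slots are right is at most
$$\tfrac14+2^{nd/50}d^{3n}e^{-nd/32}\le\tfrac12.$$
Some fixed $\sigma^*$ therefore makes the algorithm fail with probability at least $1/2$. Finally, $n^2d/20\ge cDB^2/(\epsilon^2\log^2D)$ for an absolute constant $c>0$. ∎

## E Proof of Theorem 4

Let $\tau=(\beta_0B/8)\prod_{k=1}^{K-1}(1-\beta_k)$. Take $z\in\{-1,1,H\}$ with $H$ large, and $T(z)=z$. Let the prior be proportional to $(1,1,e^{-\tau H})$, and use it as the base measure, so that $\lambda_0=0$. Set $\ell(-1)=B$ and $\ell(1)=\ell(H)=0$. Update (5) becomes
$$\lambda_{k+1}=(1-\beta_k)\lambda_k-\beta_k\frac{\operatorname{Cov}_{\lambda_k}(\ell,z)}{\operatorname{Var}_{\lambda_k}(z)}.$$
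The covariance is non-positive because $\ell$ is non-increasing in $z$. As $H\to\infty$, we have $\lambda_1\to\beta_0B/2$. For large $H$, it follows that $\lambda_k\ge2\tau$ for $1\le k\le K$. Hence $q_{\lambda_k}(H)\ge q_{2\tau}(H)\to1$.

Uniformly in $\lambda$, we have $F(\lambda)=\tau H\,q_\lambda(H)+O(1)$ as $H\to\infty$. So $F(\lambda_k)\to\infty$.

For the gap, use the competitor $q_\tau\propto(e^{-\tau},e^\tau,1)$. Its probabilities do not depend on $H$, and $q_\tau(H)\le1/3$. Thus $\mathrm{KL}(q_{\lambda_k}\|q_\tau)=O(1)$, and
$$G_\rho(\lambda_k)\ge\big(\tfrac23-o(1)\big)\tau H-O(1)\to\infty.$$
Taking $H$ large enough proves the theorem. ∎
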